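\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{estimator}{Estimator}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\RR}{\mathcal R}
\newcommand{\IU}{\hat\tau_{\mathrm{IU}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Covariate Adjustment Can Beat the Oracle: Finite-Sample Guarantees under Interference with Low-Order Outcome Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

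\begin{document}
\maketitle

\begin{abstract}
Covariate adjustment in randomized experiments is usually justified by a limit: in large samples, the fitted adjustment does as well as the best fixed one. \citet{WL} proved such a result for the total treatment effect under network interference with low-order interactions. We show that interference often allows the limit to be removed. Under conditions on the network and covariates that can be checked before the experiment, we construct an estimator whose mean squared error is at most the variance of the oracle-adjusted estimator. This holds at a finite sample size $n$ and for all potential outcomes in the model. With bounded degrees and $k$ regular covariates, the best worst-case ratio to the oracle variance lies between $1+ck/n-C/\sqrt n$ and $1+Ck/n-c/\sqrt n$. Thus one can adjust for order $\sqrt n$ covariates at no cost, and for no more. We find the exact threshold for additive interference within equal groups. On Erd\H{o}s--R\'enyi networks, the guarantee becomes attainable at edge probability $\log n/n$. Without the network condition, we prove an oracle inequality that gives the asymptotic guarantee with a rate and allows growing degrees and dimension.
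\end{abstract}

\section{Introduction}

Experimenters routinely record baseline characteristics of their units and use them to sharpen estimates of treatment effects. The standard justification goes back to \citet{Lin}. In large samples, a suitably fitted linear adjustment is as precise as the best fixed linear adjustment, and hence at least as precise as no adjustment. In a finite sample the coefficients must be estimated, and one expects to pay for this.

Many experiments take place on networks, where an outcome responds to the treatments of neighboring units. When each outcome is a low-degree polynomial in these treatments, the SNIPE estimator of \citet{CEY} is unbiased for the total treatment effect $\tau$. \citet{WL} place it in a family $\hat\tau(\theta)$ of covariate-adjusted estimators, with SNIPE at $\theta=0$. Their main result, Theorem~1, constructs a coefficient $\hat\theta$ for which
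\[
n\Big[\Var\big(\hat\tau(\hat\theta)\big)-\min_\theta\Var\big(\hat\tau(\theta)\big)\Big]\to0 .
\]
It assumes bounded degrees, outcomes and covariates, a fixed number of covariates, and well-conditioned, convergent moments. It does not rule out harm at any given $n$.

In this paper, we ask whether a single estimator $\hat\tau$ can satisfy
\begin{equation}\label{eq:goal}
\E(\hat\tau-\tau)^2\le\min_\theta\Var\big(\hat\tau(\theta)\big)\qquad\text{for all potential outcomes,}
\end{equation}
with no remainder. The right side belongs to an oracle who chooses $\theta$ after seeing every potential outcome. An estimator satisfying \eqref{eq:goal} is never worse than SNIPE or any fixed adjustment of it, in variance or in mean squared error (MSE). Without interference, \eqref{eq:goal} is impossible for nonzero covariates. We show that it is possible on broad classes of networks, and we determine how many covariates it can accommodate.

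\subsection{Overview of results}

We proceed in two steps. The first produces an exactly unbiased estimator that does not change when a linear function of the covariates is added to the outcomes. On any network, its variance differs from the oracle variance by a term proportional to a maximum leverage $h$, provided $h$ is small (Theorem~\ref{thm:oracle}). Under the assumptions of \citet{WL} the difference is $O(n^{-2})$, where their theorem gives $o(n^{-1})$.

The second step multiplies this estimator by a function of the treatment assignment. On nondegenerate networks of bounded degree, this removes a fraction of order $n^{-1/2}$ from the MSE, whatever the outcomes are. The gain pays for the first step when $h\le cn^{-1/2}$, which gives \eqref{eq:goal} (Theorem~\ref{thm:main}, our main result). We verify nondegeneracy, for every interaction order, for partial interference and for networks whose units have enough ties outside short cycles (Proposition~\ref{prop:networks}).

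We then prove a lower bound for all estimators (Theorem~\ref{thm:lower}). It shows that both the size of the gain and the limit of order $\sqrt n$ on the number of covariates are optimal, and that no unbiased estimator achieves \eqref{eq:goal} for a nontrivial adjustment. For additive interference within equal groups, the constants match as well (Theorem~\ref{thm:groups}). Finally, one unit free of interference can make \eqref{eq:goal} impossible (Proposition~\ref{prop:isolated}). On Erd\H{o}s--R\'enyi networks, our guarantee begins at the threshold where such units disappear (Corollary~\ref{cor:ER}).

\subsection{Problem setup}

There are $n$ units with independent treatments $Z_j\sim\mathrm{Bernoulli}(p_j)$, where the $p_j\in[p,1-p]$ are known and $p>0$. Potential outcomes $Y_i(z)$ are fixed, and we observe $Z$ and $Y=(Y_i(Z))_{i\le n}$. A known directed network with self-loops gives each unit an in-neighborhood $\N_i\ni i$. All in-degrees and out-degrees are at most $d$. The covariates are the rows $X_i^\top$ of a fixed $n\times k$ matrix $X$, which need not be centered or have full rank. The estimand is $\tau=n^{-1}\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}$.

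\begin{assumption}[Low-order neighborhood interference]\label{as:model}
For a known integer $\beta\ge1$ and every $i$,
\[
Y_i(z)=\sum_{S\subseteq\N_i,\ |S|\le\beta}\alpha_{i,S}\prod_{j\in S}z_j .
\]
\end{assumption}

This is the model of \citet{CEY} and \citet{WL}, and it is in force throughout. A \emph{population} is any choice of real coefficients $\alpha_{i,S}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and $p$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random variable or vector, $\|\cdot\|_\infty$ is the largest absolute value of an entry over all assignments.

\subsection{Related work}

Besides \citet{WL}, adjustment under interference is studied by \citet{GD} and \citet{LWZ}. The closest later work is that of \citet{YZL}. They obtain exact unbiasedness by excluding neighborhoods in cross-fitting, and for direct and indirect effects they prove asymptotic no-harm with $o(n)$ covariates on sparse networks. \citet{ZWL} treat high-dimensional adjustment with the Lasso, \citet{SMG} give unbiased adjustments in a linear exposure model, and \citet{Zhao} optimizes the choice of control variates. To our knowledge, none of these works bounds the finite-sample risk by the oracle variance itself.

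Our first step has precedents without interference. There, with $p_j=1/2$, it reduces to adjustment by leave-one-out residuals; see \citet{WG} and \citet{AGJJ} for estimators of that kind. Obtaining invariance through a preliminary regression is an idea of \citet{Mid}. The unbiased estimation of the covariance that determines the oracle coefficient follows \citet{WL}.

Improving an unbiased estimator by a constant factor is classical \citep{Goodman,GJ}. \citet{KA} use shrinkage to show that the Horvitz--Thompson estimator is inadmissible under interference. A constant factor gains too little for our purpose, so we combine shrinkage with a linearized ratio correction in the spirit of \citet{Hajek}. The resulting $n^{-1/2}$ scale is familiar from the minimax binomial estimator of \citet{HL}. Shrinkage also appears in recent minimax theory for bounded outcomes without interference \citep{SDT,Hull}. Riesz representers are used in design-based estimation by \citet{HSW}; ours lives on the space of estimation errors.

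\section{Adjusting and Shrinking under Low-Order Outcome Interactions}

\subsection{The SNIPE estimator and the oracle adjustment}

Let $\chi_j=(Z_j-p_j)/\sqrt{p_j(1-p_j)}$ and $\chi_S=\prod_{j\in S}\chi_j$. The $\chi_S$ form an orthonormal basis for functions of $Z$. Put $q_S=\chi_S(\mathbf 1)-\chi_S(\mathbf 0)$, and let $\A$ be the collection of nonempty sets of size at most $\beta$ that lie in some neighborhood.

\begin{estimator}[Fixed adjustment; \citealp{WL}]
For $\theta\in\mathbb R^k$,
\[
\hat\tau(\theta)=\frac1n\sum_{i=1}^n\omega_i(Y_i-X_i^\top\theta),\qquad \omega_i=\sum_{S\in\A,\ S\subseteq\N_i}q_S\chi_S .
\]
\end{estimator}

Expanding $Y_i$ in the basis shows that $\E\hat\tau(\theta)=\tau$. Define the vector $\chi=(\chi_S)_{S\in\A}$ and the $|\A|\times n$ matrix $D_{Si}=q_S1\{S\subseteq\N_i\}/n$. Then
\[
\hat\tau(\theta)=\chi^\top(U-DX\theta),\qquad U=DY,\qquad M:=\E(\omega\omega^\top)=n^2D^\top D .
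\]
Let $H$ be the orthogonal projection onto the column space of $DX$. The \emph{maximum leverage} is $h=\max_SH_{SS}$.

With $f=\E(\chi\chi^\top U)$, we have $\Var(\hat\tau(\theta))=\Var(\hat\tau(0))-2f^\top DX\theta+\|DX\theta\|^2$. The oracle coefficients $\theta^*$ are therefore the solutions of $DX\theta^*=Hf$, and
\begin{equation}\label{eq:pyth}
\Var(\hat\tau(\theta))=V^*+\|DX(\theta-\theta^*)\|^2,\qquad V^*:=\Var(\hat\tau(\theta^*)).
\end{equation}
We also use $W^*=\E\|D(Y-X\theta^*)\|^2$. This is a placebo variance: it is the variance that $\hat\tau(\theta^*)$ would have if its weights were computed from an independent copy of $Z$.

\subsection{Invariant unbiased covariate adjustment}

If $Y_i(z)=X_i^\top\theta$ for all $i$ and $z$, then $V^*=0$, and \eqref{eq:goal} allows no error at all. We therefore look for an estimator that is exactly invariant to adding $X\theta$ to the outcomes.

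Define a symmetric, mean-zero random matrix $J$, indexed by $\A$, by
\[
J_{SS'}=\big(\chi_S\chi_{S'}-1\{S=S'\}\big)\,1\{S\cup S'\subseteq\N_i\text{ for some }i\}.
\]
If $S'\subseteq\N_i$ and $S\not\subseteq\N_i$, then $\E(\chi_S\chi_{S'}Y_i)=0$. Hence
\begin{equation}\label{eq:f}
f=\E\{(I+J)U\}.
\end{equation}
This suggests replacing the oracle $\chi^\top U-\chi^\top Hf$ by $\chi^\top U-\chi^\top H(I+J)U$. Applying that formula to the residual $(I-H)U$ makes it invariant, and it remains to remove the bias.

The entry $U_S$ depends only on the treatments in $B_S=\bigcup\{\N_i:S\subseteq\N_i\}$. For a random vector $v$ indexed by $\A$, let $(\Pi v)_S=\E(v_S\mid Z_{B_S})-\E v_S$.

\begin{estimator}[Invariant unbiased (IU) adjustment]
Let $\zeta=JH\chi-\E(JH\chi)$, and set
\[
\IU=w^\top U,\qquad w=(I-H)(\chi-\zeta+\eta),
\]
where the random vector $\eta$ is determined by $\Pi\eta=\eta$ and $\Pi w=\chi$.
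\end{estimator}

From now on, $\Lambda=d^{\beta+3}$.

\begin{lemma}[Existence, unbiasedness and invariance]\label{lem:IU}
If $\Lambda^2h\le1/2$, then $\eta$ exists, is unique, and satisfies $\|\eta\|_\infty\le C\Lambda^2h$. For every population, $\IU$ is unbiased for $\tau$ and is a polynomial of degree at most $4\beta$ in $Z$. It is unchanged when $Y$ is replaced by $Y-X\theta$.
\end{lemma}

\subsection{Shrinkage by an assignment-dependent factor}

Let $T$ be unbiased, and let $K$ be the largest value of $\tau^2/\Var(T)$ over populations. The best constant multiple of $T$ guarantees a relative MSE reduction of $1/(1+K)$. When $K$ is of order $n$, this is only of the order of the cost of one covariate. A random multiplier does much better. Set $L=(9/p)^{2\beta}$.

\begin{lemma}[Uniform shrinkage]\label{lem:shrink}
Let $T$ be linear in the outcomes. Suppose that, for every population, $T$ is unbiased, has degree at most $4\beta$ in $Z$, and satisfies $\tau^2\le K\Var(T)$, where $K<\infty$. Then there is a polynomial $\phi(Z)$ of degree at most $4\beta$, not depending on the population, such that
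\begin{equation}\label{eq:phi}
\E\phi=0,\qquad\E\phi^2\le K,\qquad\E(\phi T)=\tau\quad\text{for every population}.
\end{equation}
If $0\le\eps\le1/\{4L(\sqrt K+L)\}$, then for every population
\[
\E\{(1-\eps-2\eps^2\phi)T-\tau\}^2\le(1-\eps)\Var(T).
\]
\end{lemma}

Shrinking by $\eps$ saves about $2\eps\Var(T)$ and costs a squared bias of about $\eps^2\tau^2$. By \eqref{eq:phi}, a large effect forces the error of $T$ to be correlated with the known variable $\phi$. Removing part of that correlation saves a multiple of $\tau^2$, which pays for the bias.

\begin{estimator}[Shrunken adjustment]
With $\phi$ obtained from Lemma~\ref{lem:shrink} for $T=\IU$, set
\[
\hat\tau_\eps=(1-\eps-2\eps^2\phi)\,\IU .
\]
\end{estimator}

Both $\eta$ and $\phi$ solve linear systems that involve only the network, the design and the covariates. Thus $\hat\tau_\eps$, like SNIPE, is a weighted sum of the observed outcomes. In the next example, simple versions of both steps have closed forms.

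\begin{example}[Equal groups]\label{ex:groups}
Divide the units into $G\ge2$ groups of size $g\ge4$, and let $\N_i$ be the group of unit $i$. Take $\beta=1$ and $p_j=1/2$. Suppose the covariates are constant within groups, and their $G\times G$ hat matrix $\bar P$ has rank $k<G$ and constant diagonal $k/G$. For a group $b$, let
\[
s_b=\frac1{\sqrt g}\sum_{j\in b}\chi_j,\qquad y_b=\frac{2\sqrt g}{n}\sum_{i\in b}Y_i,
\]
so that $\hat\tau(0)=s^\top y$. Define
\begin{equation}\label{eq:group}
T=\frac{s^\top(I-\bar P)y}{1-k/G},\qquad\phi=\frac1{g-1}\sum_b\ \sum_{j<l\text{ in }b}\chi_j\chi_l .
\end{equation}
Then $T$ is invariant and unbiased, and \eqref{eq:phi} holds with $K=gG/\{2(g-1)\}$; see Appendix~\ref{app:groups}.
\end{example}

\section{Finite Sample Properties}

\subsection{Assumptions}

The shrinkage step needs one condition beyond the outcome model.

\begin{assumption}[Nondegenerate network]\label{as:kappa}
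There is $\kappa\in(0,1]$ such that $\Var(\hat\tau(0))\ge\kappa\,\E\|DY\|^2$ for every population.
\end{assumption}

In words, the variance of SNIPE is never much smaller than its placebo variance. This restricts the network and design, and it places no restriction on the outcomes. The best $\kappa$ is a generalized eigenvalue of two known quadratic forms. The assumption fails without interference, where the outcomes $Y_i=1/\omega_i$ make SNIPE constant. Sufficiently rich interference rules out such cancellations.

Call a member $j$ of a neighborhood $N$ \emph{exclusive} if $N\cap N'=\{j\}$ for every neighborhood $N'$ that contains $j$ and differs from $N$ as a set. In an undirected network, call a non-loop edge a \emph{long tie} if it lies on no cycle of length three or four.

\begin{proposition}[Nondegenerate networks]\label{prop:networks}
Suppose all $p_j$ are equal, and let $c,C$ depend on $\beta$ and their common value.
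\begin{itemize}
\item[(a)] If every neighborhood has at least $3\beta$ exclusive members, then Assumption~\ref{as:kappa} holds with $\kappa=cd^{-C}$.
\item[(b)] Suppose the network is undirected and every unit has at least $3\beta$ long ties. Suppose also that, for some $\lambda\in(0,1]$ and all $x\in\mathbb R^n$, the sum of $(x_i+x_j)^2$ over non-loop edges is at least $\lambda\|x\|^2$. Then Assumption~\ref{as:kappa} holds with $\kappa=c\lambda d^{-C}$.
\end{itemize}
\end{proposition}

Part (a) includes partial interference with groups of size at least $3\beta$. Both parts allow arbitrary clustering among the remaining ties. If every unit lies on a triangle, one can take $\lambda=1/d$ in (b). Indeed, the edges of a triangle $ijl$ contribute at least $x_i^2+x_j^2+x_l^2$, and each edge lies on at most $d$ triangles.

\subsection{Oracle inequality on general networks}

Our first theorem does not use Assumption~\ref{as:kappa}.

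\begin{theorem}[Oracle inequality]\label{thm:oracle}
There is $C_1=C_1(\beta,p)\ge1$ such that, if $\Lambda^2h\le1/2$, then for every population
\[
|\Var(\IU)-V^*|\le C_1\Lambda^4hW^*,\qquad\E\{\IU-\hat\tau(\theta^*)\}^2\le C_1\Lambda^4hW^* .
\]
\end{theorem}

The second bound and the Cauchy--Schwarz inequality would give a variance error proportional to $\sqrt h$. The linear dependence on $h$ in the first bound is what makes the next theorem possible.

\subsection{Exact no-harm property}

\begin{theorem}[No worse than the oracle]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:kappa}, let
\[
\rho=\frac{C_1\Lambda^4h}{\kappa},\qquad\eps_0=\frac1{8L^2}\sqrt{\frac{\kappa}{nd^\beta}},
\]
and suppose $\rho\le1/2$. For every $\eps\in[0,\eps_0]$, the estimator $\hat\tau_\eps$ is well defined, and for every population
\[
\E(\hat\tau_\eps-\tau)^2\le(1+\rho-\eps)\min_\theta\Var(\hat\tau(\theta)).
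\]
In particular, \eqref{eq:goal} holds whenever $\rho\le\eps\le\eps_0$. Moreover, $\E\{\hat\tau_\eps-\hat\tau(\theta^*)\}^2\le C\{\rho+(\eps/\eps_0)^2\}V^*$.
\end{theorem}

No bound on the outcomes is required, and the covariates enter only through $h$. For the networks of Proposition~\ref{prop:networks}(a) and $h\le n^{-b}$ with $b>1/2$, the degree may grow as a small power of $n$. The following corollary gives the comparison with \citet{WL}.

\begin{corollary}\label{cor:WL}
Consider a sequence of experiments in which $d$, $\max_i\|X_i\|$ and $\max_i\sum_S|\alpha_{i,S}|$ are bounded, and the eigenvalues of $X^\top MX/n$ are bounded away from zero.
\begin{itemize}
\item[(a)] Uniformly in $\theta$,
\[
n\{\Var(\hat\tau(\theta))-\Var(\IU)\}=(\theta-\theta^*)^\top\frac{X^\top MX}{n}(\theta-\theta^*)+O(n^{-1}).
\]
\item[(b)] Suppose also that $\kappa$ is bounded away from zero, and take $\eps=n^{-3/4}$. Then $\hat\tau_\eps$ satisfies \eqref{eq:goal} for all $n\ge n_0$, where $n_0$ does not depend on the outcomes or on a bound for them. In addition, $\sqrt n\{\hat\tau_\eps-\hat\tau(\theta^*)\}\to0$ in mean square.
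\end{itemize}
\end{corollary}

When the moments converge, as \citet{WL} assume, part (a) gives both limits of their Theorem~1 for $\IU$. Part (b) shows that exact domination can be had while keeping the limiting distribution of the oracle, so large-sample confidence intervals need no change.

\subsection{Optimality}

Let $\RR$ be the infimum of the numbers $r$ for which some estimator satisfies $\E(\hat\tau-\tau)^2\le rV^*$ for every population, with $\RR=\infty$ if there is none. Any measurable function of $(Z,Y)$ is allowed. Let $P$ be the projection onto the column space of $X$, and put
\[
\ell=\frac{\tr(PM)}{\tr M},\qquad\delta=\frac{\sqrt{\Var(\|\omega\|^2)}}{\E\|\omega\|^2}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For every network and every $X$,
\[
\RR\ge(1-\ell+\delta)^{-2}\ge1+2\ell-2\delta,\qquad\text{and}\qquad\delta^2\le Cd^{\beta+2}/n .
\]
Among estimators that are unbiased for every population, the lower bound improves to $(1-\ell)^{-2}$.
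\end{theorem}

Hence bias is necessary for \eqref{eq:goal} whenever $DX\ne0$.

Call the covariates \emph{regular} if $h\le C'k/n$ and $\ell\ge c'k/n$ for fixed $c',C'>0$. Such covariates exist on every network of bounded degree, for every $k\le n/d^2$. To see this, choose greedily at least $n/d^2$ units with disjoint neighborhoods, and let $X$ consist of the indicators of $k$ disjoint sets of $m=\lfloor n/(d^2k)\rfloor$ of them. The columns of $nDX$ have disjoint supports, bounded entries and squared norms at least $4m$. Thus $h\le C/m$ and $\tr(PM)\ge4k$, while $\tr M\le Cnd^\beta$.

Theorem~\ref{thm:main} with $\eps=\eps_0$ and Theorem~\ref{thm:lower} immediately give the following.

\begin{corollary}[The $\sqrt n$ threshold]\label{cor:rate}
Under Assumption~\ref{as:kappa}, for regular covariates with $k\le cn$,
\[
1+c\frac kn-\frac C{\sqrt n}\le\RR\le1+C\frac kn-\frac c{\sqrt n},
\]
where $c,C$ depend only on $\beta,p,d,\kappa,c',C'$. So \eqref{eq:goal} is attainable when $k/\sqrt n$ is small enough, and unattainable when it is large enough.
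\end{corollary}

For equal groups, we can identify the constants.

\begin{theorem}[Exact threshold for equal groups]\label{thm:groups}
In Example~\ref{ex:groups}, $\ell=k/G$ and $\delta^2=2(g-1)/(gG)$. For an absolute constant $C$,
\[
\frac1{(1-\ell+\delta)^2}\le\RR\le\frac{1-2\delta+C\delta^{3/2}}{(1-\ell)^2}.
\]
Consequently, if $G\to\infty$ and $k=O(\sqrt G)$, then uniformly in $g\ge4$,
\[
\RR=1+\frac2G\Big\{k-\sqrt{2G(1-1/g)}\Big\}+O(G^{-3/4}).
\]
\end{theorem}

\subsection{The role of interference}

Some condition on the network is unavoidable. Let $e_i$ be the $i$th coordinate vector.

\begin{proposition}[A unit free of interference]\label{prop:isolated}
If $\N_i=\{i\}$ for some $i$, then $\RR\ge1$. If also $HDe_i\ne0$, which holds whenever $X$ contains an intercept, then $\RR>1$.
\end{proposition}

For sparse random networks, this obstruction determines the threshold.

\begin{corollary}[Erd\H{o}s--R\'enyi networks]\label{cor:ER}
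Fix $\beta$, a common treatment probability, and $b>1/2$. Draw a directed or undirected Erd\H{o}s--R\'enyi network with edge probability $a\log n/n$, where $a>0$ is fixed, and add self-loops. With probability tending to one:
\begin{itemize}
\item[(a)] if $a>1$, then $\RR<1$ for every $X$ with $h\le n^{-b}$;
\item[(b)] if $a<1$, then $\RR>1$ for every $X$ that contains an intercept.
\end{itemize}
\end{corollary}

For the intercept alone, $h\le Cd^2/n$. Both parts then apply, and the transition is at $a=1$.

\section{Discussion}

Interference is usually regarded as an obstacle to covariate adjustment. In the low-order model it also has a useful consequence: on nondegenerate networks, every nonzero effect leaves predictable noise in the estimator. Removing part of this noise lets us shrink by enough to cover the cost of fitting order $\sqrt n$ covariates.

Our general constants and powers of $d$ are conservative, and we have not studied numerical performance. For a given experiment, $\rho$ can be replaced by the exact value of $\sup\Var(\IU)/V^*-1$, and Lemma~\ref{lem:shrink} can be used with the exact value of $K$. Both are obtained from generalized eigenvalues before any outcome is observed. The bias of $\hat\tau_\eps$ is $-(\eps+2\eps^2)\tau$, so one should take $\eps=o(n^{-1/2})$ when reporting confidence intervals.

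We have not shown that Assumption~\ref{as:kappa} is necessary. Characterizing all networks on which \eqref{eq:goal} is attainable remains open, as does the extension to designs with dependent assignments.

\appendix
\section{Proofs of Theorems and Propositions}

We call the elements of $\A$ \emph{sites}. Sites $S,S'$ are \emph{adjacent}, written $S\sim S'$, if $B_S\cap B_{S'}\ne\varnothing$. A neighborhood contains at most $d^\beta$ sites, so $|\A|\le nd^\beta$. Also $|B_S|\le d^2$, and a unit lies in $B_{S'}$ for at most $d^{\beta+1}$ sites $S'$. Each site is therefore adjacent to at most $\Lambda$ sites, itself included. It follows that a site occupies a given position in at most $3\Lambda^2$ ordered triples that are connected under adjacency.

A random variable is \emph{centered at $S$} if it has mean zero and is a function of $Z_{B_S}$. The variables $\chi_S$ and $J_{SS'}$ are centered at $S$ and bounded by $C$, and $J_{SS'}=0$ unless $S\sim S'$. Since $H$ is a projection, $|H_{SS'}|\le h$ and $\sum_{S'}H_{SS'}^2\le h$. Hence $(JH)_{SS'}$ is centered at $S$ and bounded by $C\Lambda h$. Moreover,
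\begin{equation}\label{eq:sparse}
\|Hx\|^2=x^\top Hx\le\Lambda h\|x\|^2\quad\text{if $x$ has at most $\Lambda$ nonzero entries}.
\end{equation}

We use hypercontractivity \citep[Theorem~10.21]{OD}: a polynomial $F(Z)$ of degree at most $m$ satisfies $\E F^4\le(9/p)^m(\E F^2)^2$. In particular,
\begin{equation}\label{eq:hyper}
(\E F^4)^{1/2}\le L\,\E F^2\quad\text{if $F$ has degree at most $4\beta$}.
\end{equation}

For mean-zero variables, the Wick products \citep[see][]{GS} are $\wick{u}=u$, $\wick{uv}=uv-\E(uv)$, and
\[
\wick{uvx}=uvx-u\E(vx)-v\E(ux)-x\E(uv)-\E(uvx).
\]

\begin{lemma}\label{lem:wick}
Let $m\in\{1,2,3\}$. For each $t=(S_1,\dots,S_m)\in\A^m$ and $j\le m$, let $u_{t,j}$ be centered at $S_j$. Then
\[
\E\Big(\sum_t\wick{u_{t,1}\cdots u_{t,m}}\Big)^2\le C\Lambda^m\sum_t\E(u_{t,m}^2)\prod_{j<m}\|u_{t,j}\|_\infty^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}

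By invariance, we may replace $Y$ by $Y-X\theta^*$. Then $Hf=0$, the oracle is $\chi^\top U$, and $W^*=\E\|U\|^2$. Put
\[
\tilde U=U-\E U,\qquad\check U=U-H\E U,\qquad\sigma_S^2=\E U_S^2+(H\E U)_S^2,\qquad\nu=\E(JH\chi).
\]
We have $\sum_S\sigma_S^2\le2W^*$. Only sites $S'\sim S$ contribute to $\nu_S=\sum_{S'}\E\{(JH)_{SS'}\chi_{S'}\}$, so $\|\nu\|_\infty\le C\Lambda^2h$. Since $(I-H)U=\check U-H\tilde U$ and $\zeta^\top=\chi^\top HJ-\nu^\top$,
\begin{equation}\label{eq:decomp}
\IU=\chi^\top U-Q+A_1-A_2+A_3,
\end{equation}
where
\[
Q=\chi^\top H(U+J\check U),\qquad A_1=(\nu+\eta)^\top\check U,\qquad A_2=\eta^\top H\tilde U,\qquad A_3=\zeta^\top H\tilde U .
\]

\paragraph{The term $Q$.}
Let $b_{SS'}$ be $1\{S=S'\}U_{S'}+J_{SS'}\check U_{S'}$ minus its mean. Column $S'$ of the matrix $b$ has at most $\Lambda$ nonzero entries. Each is centered at $S'$ and has second moment at most $C\sigma_{S'}^2$. By \eqref{eq:f} and $\E J=0$, we have $H\E(U+J\check U)=Hf=0$. Therefore $Q=\sum_{S,S'}\chi_S(Hb)_{SS'}$. Lemma~\ref{lem:wick} and \eqref{eq:sparse} give
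\begin{equation}\label{eq:Q}
\Var(Q)\le C\Lambda^2\E\|Hb\|_F^2\le C\Lambda^3h\,\E\|b\|_F^2\le C\Lambda^4hW^* .
\end{equation}
Next, let $u_R=\chi_RU_R-\E(\chi_RU_R)$, which is centered at $R$. The expectation $\E\{u_R\chi_S(Hb)_{SS'}\}$ vanishes unless the triple $(R,S,S')$ is connected. Its absolute value is always at most $C\Lambda h\sigma_R\sigma_{S'}$. Summing over connected triples and using $2\sigma_R\sigma_{S'}\le\sigma_R^2+\sigma_{S'}^2$ gives
\begin{equation}\label{eq:cross}
|\Cov(\chi^\top U,Q)|\le C\Lambda^3hW^* .
\end{equation}

\paragraph{The terms $A_1$ and $A_2$.}
By Lemmas~\ref{lem:IU} and~\ref{lem:wick} and $\Lambda^2h\le1$,
\[
\Var(A_1)\le C\Lambda^5h^2W^*,\qquad\Var(A_2)\le C\Lambda^6h^2\sum_{S,S'}H_{SS'}^2\sigma_{S'}^2\le C\Lambda^4h^2W^* .
\]

\paragraph{The term $A_3$.}
Write $\chi^\top HJH\tilde U=\sum_{S,R,S'}\chi_S\cdot H_{SR}(JH)_{RS'}\cdot\tilde U_{S'}$. The three factors are centered at $S$, $R$ and $S'$. Let $\Xi$ be the sum of their Wick products, and let $\Gamma=\E(\chi\tilde U^\top)$. In the Wick expansion, pairing the first two factors gives $\nu^\top H\tilde U$, which is canceled by the centering in $\zeta$. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product, we obtain
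\[
A_3=\Xi+\chi^\top H\E(JH\tilde U)+\langle J,H\Gamma H\rangle+\text{constant}.
\]
For the first term, $\|(JH)_{RS'}\|_\infty^2\le C\Lambda\sum_{R'\sim R}H_{R'S'}^2$. Lemma~\ref{lem:wick} then gives
\[
\E\Xi^2\le C\Lambda^4\sum_{S'}\sigma_{S'}^2\sum_R\sum_{R'\sim R}H_{R'S'}^2\sum_SH_{SR}^2\le C\Lambda^5h^2W^* .
\]
For the second, entry $R$ of $\E(JH\tilde U)$ is bounded by $C\Lambda h\sum_{S'\sim R}\sigma_{S'}$. This term therefore has variance at most $\|\E(JH\tilde U)\|^2\le C\Lambda^4h^2W^*$.

For the third, let $\Gamma'$ agree with $H\Gamma H$ on adjacent pairs and vanish elsewhere. The matrix $\Gamma$ also vanishes off adjacent pairs, and $\|\Gamma\|_F^2\le W^*$ by Bessel's inequality. Applying \eqref{eq:sparse} to the columns of $\Gamma'$ and the rows of $\Gamma$ gives
\[
\|\Gamma'\|_F^2=\langle H\Gamma',\Gamma H\rangle\le\Lambda h\|\Gamma'\|_F\|\Gamma\|_F .
\]
Now $\langle J,H\Gamma H\rangle=\sum_R\sum_{R'\sim R}J_{RR'}\Gamma'_{RR'}$, and each inner sum is centered at $R$. By Lemma~\ref{lem:wick}, the variance is at most $C\Lambda^2\|\Gamma'\|_F^2\le C\Lambda^4h^2W^*$.

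\paragraph{Conclusion.}
For $A=A_1-A_2+A_3$, we have shown $\Var(A)\le C\Lambda^5h^2W^*$. With \eqref{eq:Q}, this gives $\Var(A-Q)\le C\Lambda^4hW^*$. That is the second claim, since $\IU$ and the oracle are both unbiased. Lemma~\ref{lem:wick} gives $\Var(\chi^\top U)\le C\Lambda W^*$, so $|\Cov(\chi^\top U,A)|\le C\Lambda^3hW^*$. The first claim now follows from \eqref{eq:decomp} and \eqref{eq:cross}.\qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:WL}}

The condition $\rho\le1/2$ implies $\Lambda^2h\le1/2$. Assumption~\ref{as:kappa}, applied to the population $Y-X\theta^*$, gives $W^*\le V^*/\kappa$. By Theorem~\ref{thm:oracle},
\[
V^*/2\le\Var(\IU)\le(1+\rho)V^* .
\]
Since $\tau=\E\{\chi^\top D(Y-X\theta^*)\}$, the Cauchy--Schwarz inequality gives $\tau^2\le|\A|W^*\le K\Var(\IU)$ with $K=2nd^\beta/\kappa$. Because $L\ge\sqrt2$ and $\kappa\le1$, we have $\eps_0\le1/\{4L(\sqrt K+L)\}$. Lemmas~\ref{lem:IU} and~\ref{lem:shrink} now yield
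\[
\E(\hat\tau_\eps-\tau)^2\le(1-\eps)(1+\rho)V^*\le(1+\rho-\eps)V^* .
\]
By \eqref{eq:psiT} below, $\E(\hat\tau_\eps-\IU)^2\le2\eps^2(\sqrt K+L)^2\Var(\IU)\le C(\eps/\eps_0)^2V^*$. Together with the second bound of Theorem~\ref{thm:oracle}, this proves the theorem.

In the corollary, the rows of $DX$ have norm $O(1/n)$, and the eigenvalues of $X^\top D^\top DX$ are at least a constant times $1/n$. Thus $h=O(1/n)$. Also $\E\|DY\|^2=O(1/n)$. By \eqref{eq:pyth} and Lemma~\ref{lem:wick}, $\|DX\theta^*\|^2+V^*=\Var(\hat\tau(0))=O(1/n)$. Hence $W^*=O(1/n)$, and (a) follows from Theorem~\ref{thm:oracle} and \eqref{eq:pyth}. In (b), $\rho=O(1/n)$ and $\eps_0\asymp n^{-1/2}$, and neither involves the outcomes. Theorem~\ref{thm:main} therefore applies for large $n$ and gives both claims.\qed

\subsection{Proof of Proposition~\ref{prop:networks}}

Write $\lesssim$ for an inequality up to a factor $Cd^C$. Let $N$ range over the distinct neighborhoods, let $\omega_N$ be the corresponding weight, and put
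\[
Y_N=\sum_{i:\N_i=N}Y_i=\sum_{S\subseteq N,\ |S|\le\beta}a_{N,S}\chi_S,\qquad F_m=\sum_N\omega_N\sum_{|S|=m}a_{N,S}\chi_S .
\]
Then $F:=n\hat\tau(0)=F_0+\dots+F_\beta$. Each neighborhood meets at most $d^2$ neighborhoods, and $\|\omega_N\|_\infty\le Cd^\beta$. So for any functions $v_N$ of $Z_N$,
\begin{equation}\label{eq:local}
\Var\Big(\sum_N\omega_Nv_N\Big)\lesssim\sum_N\E v_N^2 .
\end{equation}
The coefficient $q_S=q_{|S|}$ depends only on $|S|$, and $q_1\ne0$. Let $r$ be the largest integer $r\le\beta$ with $q_r\ne0$.

\paragraph{Private sets.}
Call a set \emph{private} if exactly one distinct neighborhood contains it. In case (a), a subset of $N$ with at least two elements is private if it contains an exclusive member.

In case (b), let $ij$ be a long tie and let $l\in\N_i\setminus\{i,j\}$. If $j,l\in\N_{i'}$ for some $i'\ne i$, then $ij$ lies on a triangle (when $i'\in\{j,l\}$) or on a four-cycle (otherwise). This is impossible. Hence the $\N_i$ are all distinct, and every subset of $\N_i$ containing such $j$ and $l$ is private.

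Fix $S\subseteq N$ with $|S|=m\in\{1,\dots,\beta\}$. Enlarge $S$ to a set $\Omega\subseteq N$ of size $2m+r$ by adding exclusive members in case (a), or long-tie neighbors in case (b). This is possible because $2m+r\le3\beta$. Every subset of $\Omega$ of size $m+r$ contains an added element. All these subsets are therefore private, with one exception: case (b) with $m=r=1$, $N=\N_i$ and $S=\{i\}$.

\paragraph{Downward induction.}
Suppose that $\sum_N\sum_{|S|>m}a_{N,S}^2\lesssim\Var(F)$, which is trivial for $m=\beta$. By \eqref{eq:local}, the sum $F_{\le m}=F_0+\dots+F_m$ satisfies $\Var(F_{\le m})\lesssim\Var(F)$. A basis function $\chi_R$ can occur in $\chi_{S'}\chi_{S''}$ only if $R\subseteq S'\cup S''$. Thus, for a private $R\subseteq N$ of size $m+r$,
\[
\E(F_{\le m}\chi_R)=q_r\sum_{S'\subseteq R,\ |S'|=m}a_{N,S'} .
\]
By \citet{Got}, the inclusion matrix between the $m$-subsets and the $(m+r)$-subsets of a $(2m+r)$-set is invertible. Outside the exceptional case, it follows that
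\[
a_{N,S}^2\le C\sum_{R\subseteq\Omega,\ |R|=m+r}\{\E(F_{\le m}\chi_R)\}^2 .
\]
A private $R$ determines $N$, so it is used for at most $d^\beta$ pairs $(N,S)$. By Bessel's inequality, the sum of $a_{N,S}^2$ over nonexceptional pairs with $|S|=m$ is $\lesssim\Var(F)$. This carries the induction down to $m=1$.

In the exceptional case, put $x_i=a_{\N_i,\{i\}}$ and $F'=F_0+\sum_ix_i\omega_i\chi_i$. All coefficients in $F-F'$ have been bounded, so $\Var(F')\lesssim\Var(F)$ by \eqref{eq:local}. Since $r=1$, we have $\E(F'\chi_i\chi_j)=q_1(x_i+x_j)$ for every non-loop edge $ij$. Hence $\lambda\|x\|^2\lesssim\Var(F)$.

\paragraph{Conclusion.}
Set $\lambda=1$ in case (a). We have shown that $\sum_N\Var(Y_N)\lesssim\Var(F)/\lambda$. By \eqref{eq:local}, also $\Var(F_0)\lesssim\Var(F)/\lambda$. Finally, $F_0=n\chi^\top D\E Y$, so
\[
n^2\E\|DY\|^2=\Var(F_0)+\sum_{S\in\A}q_S^2\Var\Big(\sum_{N\supseteq S}Y_N\Big)\lesssim\Var(F)/\lambda .
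\]
This is Assumption~\ref{as:kappa} with the stated $\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m=\tr M=\E\|\omega\|^2$ and fix $t,x>0$. Draw independently $\mu\sim N(0,I_n)$, $\theta\sim N(0,tI_k)$ and $a\sim N(0,1/(mx))$. Consider the random population
\[
Y_i(z)=X_i^\top\theta+\mu_i+a\,\omega_i(z).
\]
It satisfies Assumption~\ref{as:model}, and unbiasedness of SNIPE gives $\tau=am/n$.

Given $Z$ and $a$, the observed $Y$ is $N(a\omega,\Sigma_t)$ with $\Sigma_t=I+tXX^\top$. The posterior variance of $a$ is $(mx+\omega^\top\Sigma_t^{-1}\omega)^{-1}$. By Jensen's inequality, every estimator has prior average MSE at least
\[
\frac{m^2}{n^2}\cdot\frac1{mx+\tr(\Sigma_t^{-1}M)} .
\]
As $t\to\infty$, we have $\Sigma_t^{-1}\to I-P$, and this bound tends to $m/\{n^2(1-\ell+x)\}$.

The oracle may subtract $X\theta+P\mu$ from the outcomes. So for each population, $n^2V^*$ is at most the randomization variance of $\omega^\top(I-P)\mu+a\|\omega\|^2$. The prior average of $V^*$ is therefore at most $m(1-\ell+\delta^2/x)/n^2$, for every $t$.

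If an estimator has MSE at most $rV^*$ for all populations, comparing the two averages gives
\[
r(1-\ell+x)(1-\ell+\delta^2/x)\ge1 .
\]
Take $x=\delta$, or let $x\to0$ if $\delta=0$. This proves the first bound on $\RR$, and the second follows by convexity.

Now suppose the estimator $\hat\tau$ is also unbiased. Hold $a$ fixed, and let $\E_a$ average over $Z$, $\mu$ and $\theta$. Then $\E_a\hat\tau=am/n$ and $\E_0\hat\tau^2\le rm(1-\ell)/n^2$. The Cauchy--Schwarz inequality with the Gaussian likelihood ratio (the Hammersley--Chapman--Robbins argument) gives
\[
(am/n)^2\le\E_0\hat\tau^2\,\big\{\E\exp(a^2\omega^\top\Sigma_t^{-1}\omega)-1\big\}.
\]
Divide by $a^2$, let $a\to0$, and then let $t\to\infty$. The result is $r(1-\ell)^2\ge1$.

Finally, local dependence, \eqref{eq:hyper} and $\E\omega_i^2\le Cd^\beta$ give $\Var(\|\omega\|^2)\le d^2\sum_i\E\omega_i^4\le Cd^{\beta+2}m$. Since $\E\omega_i^2\ge q_{\{i\}}^2\ge4$, we have $m\ge4n$, and the bound on $\delta$ follows.\qed

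\subsection{Proof of Theorem~\ref{thm:groups}}\label{app:groups}

For $i$ in group $b$, we have $\omega_i=2\sqrt g\,s_b$. So $M$ is $4g^2$ times the projection onto vectors that are constant within groups, and $\ell=k/G$. Since $\E s_b^2=1$ and $\Var(s_b^2)=2-2/g$, the formula for $\delta$ follows. The lower bound is Theorem~\ref{thm:lower}.

For the upper bound, write $y_b=\mu_b+\tilde y_b$ with $\tilde y_b=\sum_{j\in b}a_j\chi_j$. Put $v_b=\E\tilde y_b^2$ and $t_b=\E(s_b\tilde y_b)=g^{-1/2}\sum_{j\in b}a_j$, so that $\tau=\sum_bt_b$. The estimator $T$ in \eqref{eq:group} has error
\[
e=T-\tau=\frac{s^\top(I-\bar P)\mu}{1-\ell}+\sum_b\ \sum_{j<l\text{ in }b}\frac{a_j+a_l}{\sqrt g}\chi_j\chi_l-\frac1{1-\ell}\sum_{b\ne b'}\bar P_{bb'}s_b\tilde y_{b'} .
\]
The three terms have mean zero and are orthogonal. The second has variance $v=\sum_b\{(1-2/g)v_b+t_b^2\}$, and $V^*=\|(I-\bar P)\mu\|^2+v$. Using $\sum_{b'\ne b}\bar P_{bb'}^2=\ell(1-\ell)$ and $g\ge4$, the third has variance
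\[
\frac1{(1-\ell)^2}\sum_{b\ne b'}\bar P_{bb'}^2(v_{b'}+t_bt_{b'})\le\frac{\ell}{1-\ell}\sum_b(v_b+t_b^2)\le\frac{2\ell}{1-\ell}\,v .
\]
Since $1+2\ell/(1-\ell)\le(1-\ell)^{-2}$, we conclude that $V:=\Var(T)\le V^*/(1-\ell)^2$.

The function $\phi$ in \eqref{eq:group} is orthogonal to the first and third terms. It satisfies $\E\phi=0$, $\E\phi^2=\delta^{-2}$ and $\E(\phi e)=\sum_bt_b=\tau$. This verifies \eqref{eq:phi} with $K=\delta^{-2}$.

We next show that $|\E(\phi e^2)|\le2V$. For $j\ne l$, write $e=u_0+\chi_ju_1+\chi_lu_2+\chi_j\chi_lu_3$, where $u_0,\dots,u_3$ do not involve $Z_j$ or $Z_l$. As $e$ is a mean-zero quadratic, $u_3$ is constant and $\E u_0=0$. Hence
\[
|\E(\chi_j\chi_le^2)|=2|\E(u_1u_2)|\le I_j+I_l,\qquad I_j:=\sum_{S\ni j}\{\E(e\chi_S)\}^2 .
\]
Summing over pairs within groups gives $|\E(\phi e^2)|\le\sum_jI_j\le2V$.

Now apply \eqref{eq:risk} below with $\gamma=\delta^2$ and $\eps=\delta\sqrt{(1-u)/(1+u)}$, where $u=\sqrt\delta<1$. Then $\eps\ge\delta(1-u)$ and $\eps^2+\gamma^2K=2\delta^2/(1+u)$. Also $(|\tau|+L\sqrt V)^2\le(1+u)(\tau^2+L^2V/u)$. The terms in $\tau^2$ cancel, leaving
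\[
\E\{(1-\eps-\gamma\phi)T-\tau\}^2\le(1-2\eps+4\delta^2+2L^2\delta^2/u)V\le(1-2\delta+C\delta^{3/2})V .
\]
This proves the upper bound. The expansion follows because $\delta\asymp G^{-1/2}$ uniformly in $g\ge4$.\qed

\subsection{Proof of Proposition~\ref{prop:isolated} and Corollary~\ref{cor:ER}}

Suppose $\N_i=\{i\}$, and let $\hat\tau$ have MSE at most $rV^*$ for all populations, with $r<\infty$. The weight $\omega_i$ is a nonvanishing function of $z_i$. For any real $t$, consider the population with $Y_i=t/\omega_i$ and all other outcomes zero. Here SNIPE is identically $t/n$, so $\tau=t/n$ and $V^*=0$. This forces $\hat\tau(z,ye_i)=\omega_i(z)y/n$ for every $z$ and every real $y$. In the constant population $Y=e_i$, the MSE is therefore $\|De_i\|^2>0$, whereas $V^*=\|De_i\|^2-\|HDe_i\|^2$. This proves both bounds. If $X$ contains an intercept, then $(D\mathbf 1)^\top De_i>0$ shows that $HDe_i\ne0$.

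We turn to the corollary; all events below have probability tending to one. If $a<1$, the second moment method shows that some unit has no in-neighbor but itself. Part (b) then follows from the proposition.

If $a>1$, binomial tail bounds give $d=O(\log n)$ and $\min_i|\N_i|\ge3\beta+4$. Discard loops and directions, counting two opposite directed edges as a cycle of length two. Two distinct cycles of length at most four through one vertex form a subgraph with at most eight edges and more edges than vertices. The expected number of such subgraphs is $O(\log^8n/n)$. So each unit lies on at most one short cycle.

In the directed case, suppose $j\in\N_i$ is not exclusive. Then $j,l\in\N_i\cap\N_{i'}$ for some $l\ne j$ and $i'\ne i$. The non-loop edges from $\{j,l\}$ to $\{i,i'\}$ form a short cycle through $i$ and $j$. Thus at most four members of $\N_i$ fail to be exclusive, and Proposition~\ref{prop:networks}(a) applies.

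In the undirected case, all but at most two non-loop edges at each unit are long ties, and the graph is connected. By \citet[Theorem~1.1]{HKP}, at this edge probability all nonzero eigenvalues of the normalized Laplacian are $1+O((\log n)^{-1/2})$, and hence at most $3/2$. Therefore
\[
\sum_{\text{edges}}(x_i+x_j)^2=2\sum_i\deg(i)x_i^2-\sum_{\text{edges}}(x_i-x_j)^2\ge\tfrac12\|x\|^2,
\]
and Proposition~\ref{prop:networks}(b) applies with $\lambda=1/2$.

In both cases, $d$ and $1/\kappa$ are bounded by powers of $\log n$. Hence $h\le n^{-b}$ implies $\rho<\eps_0$ for large $n$, and Theorem~\ref{thm:main} gives part (a).\qed

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:IU}}

Let $\mathcal L$ be the space of vectors $v$ with each $v_S$ centered at $S$. This is the range of $\Pi$, and it contains $\chi$. For $\eta\in\mathcal L$, the condition $\Pi w=\chi$ reads
\begin{equation}\label{eq:eta}
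\eta-\Pi H\eta=\Pi H\chi+\Pi\zeta-\Pi H\zeta .
\end{equation}
For $v\in\mathcal L$, we have $(\Pi Hv)_S=\sum_{S'\sim S}H_{SS'}\E(v_{S'}\mid Z_{B_S})$. Thus $\|\Pi Hv\|_\infty\le\Lambda h\|v\|_\infty\le\|v\|_\infty/2$. So \eqref{eq:eta} has a unique solution, given by a Neumann series, and its norm is at most twice that of the right side.

We have $\|\Pi H\chi\|_\infty\le C\Lambda h$. Next, $\zeta_R=\sum_{S'}\wick{(JH)_{RS'}\chi_{S'}}$, and each summand is bounded by $C\Lambda h$. Its conditional expectation given $Z_{B_S}$ vanishes unless $(S,R,S')$ is connected, since otherwise one of the three sites is adjacent to neither of the others. Therefore $\|\Pi\zeta\|_\infty\le C\Lambda^2h$ and $\|\Pi H\zeta\|_\infty\le C\Lambda^3h^2\le C\Lambda h$. This proves the bound on $\eta$.

Conditioning on a set of treatments does not raise the degree of a polynomial. Hence the entries of $\zeta$, $\eta$ and $w$ have degree at most $3\beta$, and $\IU$ has degree at most $4\beta$. Since $\E w=0$ and $\Pi w=\chi$, we have $\E(w_S\mid Z_{B_S})=\chi_S$. It follows that $\E(w^\top U)=\E(\chi^\top U)=\tau$. Invariance follows from $(I-H)DX=0$.\qed

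\subsection{Proof of Lemma~\ref{lem:shrink}}

As the population varies, the errors $e=T-\tau$ form a linear space of mean-zero polynomials of degree at most $4\beta$. Because $\tau^2\le K\E e^2$, the map $e\mapsto\tau$ is a well-defined linear functional on this space, with norm at most $\sqrt K$. Its Riesz representer $\phi$ satisfies \eqref{eq:phi}.

The next two displays hold for any $\phi$ of degree at most $4\beta$ satisfying \eqref{eq:phi}. Let $V=\E e^2$ and $\psi=\eps+\gamma\phi$. The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:hyper} give
\begin{equation}\label{eq:psiT}
\E(\psi T)^2\le\big\{|\tau|(\E\psi^2)^{1/2}+(\E\psi^4\,\E e^4)^{1/4}\big\}^2\le(\eps^2+\gamma^2K)(|\tau|+L\sqrt V)^2 .
\end{equation}
The error of $(1-\psi)T$ is $e-\psi T$, and $\E(e\psi T)=\eps V+\gamma\tau^2+\gamma\E(\phi e^2)$. Therefore
\begin{equation}\label{eq:risk}
\E\{(1-\psi)T-\tau\}^2\le(1-2\eps)V-2\gamma\tau^2-2\gamma\E(\phi e^2)+(\eps^2+\gamma^2K)(|\tau|+L\sqrt V)^2 .
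\end{equation}
Take $\gamma=2\eps^2$. The bound on $\eps$ implies $\gamma^2K\le\eps^2$, so the last term is at most $4\eps^2(\tau^2+L^2V)$. By \eqref{eq:hyper}, $|\E(\phi e^2)|\le L\sqrt K\,V$. The terms in $\tau^2$ cancel, and the risk is at most
\[
\{1-2\eps+4\eps^2L(\sqrt K+L)\}V\le(1-\eps)V,
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:wick}}

Let $\xi_t=\wick{u_{t,1}\cdots u_{t,m}}$. Suppose a nonempty subfamily of its factors is jointly independent of a $\sigma$-field $\mathcal G$, and the other factors are $\mathcal G$-measurable. We claim that $\E(\xi_t\mid\mathcal G)=0$. If the subfamily contains every factor, this holds because $\E\xi_t=0$. If it has one member, every term of $\xi_t$ has conditional mean zero. If it is $\{u,v\}$ in $\wick{uvx}$, the two surviving terms $x\E(uv)$ and $-x\E(uv)$ cancel.

For tuples $t,t'$, consider the adjacency graph on their $2m$ positions. Suppose a component contains only positions of $t'$. Let $\mathcal G$ be generated by the treatments outside the sets $B_S$ of that component. Then $\xi_t$ is $\mathcal G$-measurable, and the claim gives $\E(\xi_t\xi_{t'})=0$.

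So if $\E(\xi_t\xi_{t'})\ne0$, the entries of $t'$ can be ordered so that each is adjacent to an entry of $t$ or to an earlier entry of $t'$. For a given $t$, there are at most $m!(2m\Lambda)^m$ such tuples. Using $2|\E(\xi_t\xi_{t'})|\le\E\xi_t^2+\E\xi_{t'}^2$, we obtain $\E(\sum_t\xi_t)^2\le C\Lambda^m\sum_t\E\xi_t^2$. Finally, each of the at most five terms of $\xi_t$ has second moment at most $\E(u_{t,m}^2)\prod_{j<m}\|u_{t,j}\|_\infty^2$.\qed

\end{document}
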